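# Learning how to play Nash without a potential: finite length of random-order proximal replies in strictly supermodular games with scalar actions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study games in which $N$ players choose scalar actions in compact sets, bear asymmetric costs to change, and revise one at a time by exact proximal replies with fixed weights. No potential is assumed. Instead, the incentive of a player to raise his action is nondecreasing and $L$-Lipschitz in the current profile, and grows with each rival's action at a rate at least $m>0$. The individual terms of the losses need only be lower semicontinuous.

When movers are drawn independently and uniformly, we prove that, from every initial profile, the expected length of the whole path is at most $c((1+L/m)N\ln N)^5$ times the $\ell^1$ diameter of the profile space, with $c$ absolute. Play therefore converges almost surely to an inertial Nash equilibrium, in finite expected time if players move at constant speed. The expected length remains finite for every order in which each player's conditional probability of moving is bounded away from zero. Even if $m=0$, uniformly random play from a given profile almost surely has finite length and converges linearly, for almost every value of a common linear subsidy. Quadratic examples show that the first result fails without strictness, and also without randomness.

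**Key words:** Nash equilibrium; supermodular games; finite time; finite length; proximal algorithm; inertia; quasi distance; random order.

**MSC2020 Subject Classification:** Primary: 91A26, 65K10; Secondary: 37C65, 60J05.

## 1 Introduction.

**The "learning to play Nash" problem without a potential.** Cruz Neto, Oliveira, Soares Jr and Soubeyran [7] ask four things of a learning process. Does it select one equilibrium? Does it get there in finite time? How fast? Which constraints can it accommodate? In their model a change of action takes a time proportional to its size. Finite time thus means that the length
$$\Lambda=\sum_{k\ge0}\|x_{k+1}-x_k\|$$
of the path of play is finite, although the number of moves may be infinite.

They answer these questions for two-player potential games whose potential has the Kurdyka-Łojasiewicz (KL) property. For infinite supermodular games, the other classical family, they report knowing no result on finite time or on speed. The present paper addresses this gap.

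The KL method does not apply here. A supermodular game can have cycles along which every mover strictly gains, and fixed alternation can follow such a cycle forever (Example 7.2).

**A proximal algorithm with a random order of moves.** At period $k$ one player $i=i_k$ replaces his scalar action by
$$x_{k+1}^i=\max\ \arg\min\Big\{F_i(p,x_k^{-i})+\frac1{2\lambda_i}C_i^2(x_k^i,p),\ p\in X_i\Big\},\tag{1.1}$$
while the others stay. Here $F_i$ is his loss, $C_i$ is a quasi distance and $X_i\subset\mathbb R$ is compact. Hypothesis $(\mathcal A)$ of Section 2 places the complementarities between two constants $m$ and $L$. Let $\Delta$ be the $\ell^1$ diameter of the profile space. Under $(\mathcal A)$ we prove three results.

i) If $m>0$ and the movers are independent and uniform, then from every initial profile
$$\mathbb E\Lambda\le c\,\big((1+L/m)N\ln N\big)^5\Delta ,$$
and play converges almost surely to an inertial Nash equilibrium (Theorem 4.1). This is the main result. It requires no potential, convexity, tameness or genericity, and the equilibria may form a continuum.

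ii) If $m>0$, then $\mathbb E\Lambda\le C\Delta$ whenever each player always has conditional probability at least $\pi>0$ of moving (Theorem 4.2). The constant depends only on $N$, $L/m$ and $\pi$, but our bound for it is not polynomial.

iii) If $m\ge0$ and the movers are independent and uniform, then for a given initial profile and almost every common subsidy, play almost surely has finite length and converges linearly (Theorem 4.3).

**Literature on potential and supermodular games.** Alternating proximal algorithms with costs to move come from Attouch, Redont and Soubeyran [3]. The finite length and rate results of Attouch et al. [2], of [7] and of Bento et al. [5] all use a common objective.

For supermodular games, Topkis [21] and Vives [22] obtained monotone convergence from extremal profiles, or from profiles lying below or above their best replies. Milgrom and Roberts [15] showed that adaptive play is asymptotically confined between the extreme equilibria, which gives convergence when the equilibrium is unique. Hirsch [11] proved that almost every bounded orbit of a smooth irreducible cooperative flow approaches the equilibria. For smooth strongly monotone maps, the typical limit is a cycle, which need not be a fixed point (Poláčik and Tereščák [18]).

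For finite games, see Friedman and Mezzetti [10] and Kukushkin et al. [13] on improvement paths, and Benaïm and Faure [4] on stochastic fictitious play. With binary actions, Arditti et al. [1] and Melliti et al. [14] study which equilibria can be reached, and Mossel [16] estimates consensus times for monotone aggregation rules. We know of no earlier bound on the length of play, from an arbitrary profile, in infinite supermodular games without a potential.

**The method.** Each profile lies in an order interval that play cannot leave. These intervals shrink along the path, and their width replaces the potential. Strictness implies that a long enough run of upward moves raises the lower end of the interval to the current profile. Such runs are exponentially unlikely. The central step, Proposition 4.1, shows that the gains they would produce, summed over all periods, are nevertheless only polynomially large.

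The intervals come from the argument of Tarski [20]. Comparing update schedules in a monotone system recalls the censoring inequality of Peres and Winkler [17]. The binomial estimate in Lemma 3.3 is in the spirit of Erdős [9] and of the bounds of Cominetti et al. [6] for averaged nonexpansive maps. Section 4.3 combines comparative statics of adaptive play, as in Echenique [8], with the monotonicity trick of Struwe [19].

Section 2 describes the model and Section 3 collects the order tools. Section 4 proves the three theorems. Section 5 interprets them in terms of learning, and Section 6 discusses when the limit is a Nash equilibrium. Section 7 gives examples and Section 8 concludes.

## 2 Complementarities and costs to change: the model.

**Actions and losses.** There are $N\ge2$ players. Player $i$ chooses $x^i$ in a nonempty compact set $X_i\subset\mathbb R$. We order $X=\prod_iX_i$ coordinatewise and write
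$$\|x\|=\sum_i|x^i|,\qquad s(x)=\sum_ix^i,\qquad \Delta=\sum_i(\max X_i-\min X_i).$$
The vector $x^{-i}$ omits coordinate $i$, and $x_+$ is the positive part of $x$.

The loss of player $i$ is $F_i(x)=f_i(x^i)+\Psi_i(x)$, where $f_i:X_i\to\mathbb R$ is lower semicontinuous and $\Psi_i:X\to\mathbb R$ is continuous. Each player has his own coupling $\Psi_i$.

**Costs to change.** Let $C_i$ be a continuous quasi distance on $X_i$. Thus $C_i\ge0$ satisfies the triangle inequality, and $C_i(u,p)=C_i(p,u)=0$ exactly when $u=p$. Fix $\lambda_i\in(0,+\infty]$, the value $+\infty$ meaning that change is free. Put
$$\Gamma_i(p,x)=F_i(p,x^{-i})+\frac1{2\lambda_i}C_i^2(x^i,p).$$
A profile $x$ is an *inertial Nash equilibrium* if $x^i$ minimizes $\Gamma_i(\cdot,x)$ on $X_i$ for every $i$.

**Complementarities.** For $p<q$ in $X_i$, the incentive to prefer $q$ to $p$ is
$$I_i(p,q;x)=\frac{\Gamma_i(p,x)-\Gamma_i(q,x)}{q-p}.$$
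We assume throughout that there are constants $0\le m\le L$, with $L>0$, such that
$$(\mathcal A):\qquad m\|y^{-i}-x^{-i}\|\le I_i(p,q;y)-I_i(p,q;x)\le L\|y-x\|$$
for all $i$, all $p<q$ in $X_i$ and all $x\le y$ in $X$. We call the game *strictly supermodular* if $m>0$, and then set $\kappa=1+L/m$. The functions $f_i$ cancel in $(\mathcal A)$.

**Remark 2.1.** Suppose that $\Psi_i$ is $C^2$ near the convex hull of $X$, with
$$m\le-\partial^2\Psi_i/\partial x^i\partial x^j\le L\qquad(j\ne i).$$
Let the costs per unit of distance upward and downward be measurable functions $e_i^+,e_i^-:\mathbb R\to(0,\beta]$, with primitives $E_i^\pm$. The resulting quasi distance is
$$C_i(u,p)=(E_i^+(p)-E_i^+(u))_++(E_i^-(u)-E_i^-(p))_+ .$$
For almost every $p$, the derivative of $C_i^2/2$ in $p$ is
$$e_i^+(p)(E_i^+(p)-E_i^+(u))_+-e_i^-(p)(E_i^-(u)-E_i^-(p))_+ .$$
This is nonincreasing and $\beta^2$-Lipschitz in $u$. Hence $(\mathcal A)$ holds once $L\ge\max_i\beta^2/\lambda_i$. By compactness, strictly negative cross derivatives always give some $m>0$.

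**The order of moves.** Let $R_i(x)$ be the greatest minimizer of $\Gamma_i(\cdot,x)$, and set
$$R=(R_1,\dots,R_N),\qquad T_ix=(R_i(x),x^{-i}),\qquad r(x)=\|R(x)-x\|.$$
Algorithm (1.1) reads $x_{k+1}=T_{i_k}x_k$. We call such a sequence a *play*. The order $(i_k)$ is *fair* if every player is called infinitely often. It is *uniform* if the $i_k$ are independent and uniform on $\{1,\dots,N\}$.

## 3 Constraints and action spaces: elements of order theory.

### 3.1 Comparison of replies.

A *subsidy* $\theta\in\mathbb R$ replaces each loss by $F_i(x)-\theta x^i$. It adds $\theta$ to every incentive and preserves $(\mathcal A)$. A superscript $\theta$ refers to the subsidized game. The next lemma is a quantitative form of Topkis's comparison argument.

**Lemma 3.1.** *If $\theta'-\theta+m\|(y^{-i}-x^{-i})_+\|\ge L\|(x-y)_+\|$, then $R_i^{\theta'}(y)\ge R_i^\theta(x)$. In particular $R^\theta(x)$ is nondecreasing in $(x,\theta)$.*

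*Proof.* Apply the lower bound in $(\mathcal A)$ to $x\wedge y\le y$, and the upper bound to $x\wedge y\le x$. This gives
$$I_i^{\theta'}(p,q;y)\ge I_i^\theta(p,q;x)\qquad\text{for all }p<q.$$
Suppose that $p=R_i^{\theta'}(y)<q=R_i^\theta(x)$. The right side is then nonnegative, so $q$ also minimizes $\Gamma_i^{\theta'}(\cdot,y)$. This contradicts the maximality of $p$. ∎

### 3.2 Traps.

**Definition 3.1.** *A profile $x$ is* rising *if $R(x)\ge x$,* falling *if $R(x)\le x$, and* ordered *if it is one or the other.*

The least profile is rising. By monotonicity of $R$, the supremum of any family of rising profiles is rising. So there is a greatest rising profile $a(x)\le x$. Likewise there is a least falling profile $b(x)\ge x$. Both maps are nondecreasing. We call $[a(x),b(x)]$ the *trap* of $x$, and denote its width by $w(x)=\|b(x)-a(x)\|$.

**Proposition 3.1.**

*(i) A play that is above a rising profile stays above it. A play that is below a falling profile stays below it.*

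*(ii) $a(x)\le a(T_ix)\le b(T_ix)\le b(x)$ for all $i$ and $x$.*

*(iii) A play starting at an ordered profile has length at most $\Delta$.*

*Proof.* If $z$ is rising and $x\ge z$, then $T_ix\ge T_iz\ge z$. The falling case is symmetric. This proves (i), and (ii) follows.

If $x$ is rising, then $T_ix\ge x$ and $R(T_ix)\ge R(x)\ge T_ix$. So the play is nondecreasing. From a falling profile it is nonincreasing. This proves (iii). ∎

### 3.3 Exchanging upward and downward moves.

Split each move into
$$U_ix=x\vee T_ix,\qquad D_ix=x\wedge T_ix.$$
These maps are nondecreasing. Since actions are scalar, one of $U_ix$ and $D_ix$ equals $T_ix$, and the other equals $x$. On bounded functions $\phi:X\to\mathbb R$ define the positive operators
$$U\phi=\frac1N\sum_i\phi\circ U_i,\qquad D\phi=\frac1N\sum_i\phi\circ D_i,\qquad P=\frac{U+D}2 .$$

For the uniform order, $P$ is the transition operator of the *slowed play* $y_k=x_{B_k}$. Here $B_k$ counts the heads in the first $k$ tosses of an independent fair coin. Inserting idle periods in this way does not change the length. We have
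$$\mathbb E\big[\|y_{k+1}-y_k\|\mid y_0,\dots,y_k\big]=\frac{r(y_k)}{2N},\qquad Us-Ds=\frac rN.\tag{3.1}$$

Let $\mathcal M$ be the cone of bounded nondecreasing functions. Both $U$ and $D$ preserve $\mathcal M$, and $D\phi\le\phi\le U\phi$ on $\mathcal M$.

For a given integer $M\ge0$, let $Q_j$ be the average of all products of $M$ factors, of which $j$ equal $U$ and the others equal $D$. Then
$$P^M=\sum_{j=0}^M\mu_jQ_j,\qquad \mu_j=2^{-M}\binom Mj .$$

**Lemma 3.2.** *Let $\phi\in\mathcal M$. Then $DU\phi\le UD\phi$, and*
$$Q_jU\phi\le Q_{j+1}\phi\quad(j<M),\qquad Q_jD\phi\ge Q_{j-1}\phi\quad(j>0).\tag{3.2}$$

*Proof.* The first claim follows from $D_lU_ix\ge U_iD_lx$, which we check coordinate by coordinate. If $i\ne l$, the inequalities in coordinates $i$ and $l$ are
$$x^i\vee R_i(x)\ge x^i\vee R_i(D_lx),\qquad x^l\wedge R_l(U_ix)\ge x^l\wedge R_l(x).$$
Both hold by monotonicity. If $i=l$, then
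$$(U_ix)^i\wedge R_i(U_ix)\ \ge\ R_i(x)\ \ge\ (D_ix)^i\vee R_i(D_ix).$$

Now let $V,W$ be any products of $U$ and $D$. Moving the last factor $U$ to the left, and then deleting a factor $D$, gives
$$VDWU\phi\le VUDW\phi\le VUW\phi .$$
Choose uniformly a product with $j$ factors $U$, and turn a uniformly chosen factor $D$ into $U$. The result is uniform among the products with $j+1$ factors $U$. Averaging proves the first inequality in (3.2). The second follows in the same way from $VUWD\phi\ge VDUW\phi\ge VDW\phi$. ∎

**Lemma 3.3.** *For every $n\ge1$,*
$$P^{n-1}r\le\frac{2N}{\sqrt n}\,(U^ns-D^ns).$$

*Proof.* Take $M=n-1$. Put $g_j=Q_js$ for $0\le j\le M$, together with $g_{-1}=D^ns$ and $g_n=U^ns$. By (3.2),
$$g_{j-1}\le Q_jDs\le g_j\le Q_jUs\le g_{j+1}.$$
Hence, by (3.1),
$$P^Mr\le N\sum_j\mu_j(g_{j+1}-g_{j-1})\le2N(g_n-g_{-1})\max_j\mu_j .$$
The central binomial estimate $\max_j\mu_j\le(M+1)^{-1/2}$ concludes. ∎

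## 4 Proximal algorithms with a random order of moves.

### 4.1 Preliminary estimates.

**Lemma 4.1.** *If the order is fair and $x_k\to x_*$, then $x_*$ is an inertial Nash equilibrium.*

*Proof.* Along the periods at which $i$ is called, $\Gamma_i(x_{k+1}^i,x_k)\le\Gamma_i(p,x_k)$ for all $p\in X_i$. Pass to the lower limit, using the lower semicontinuity of $f_i$ and the continuity of $\Psi_i$ and $C_i$. ∎

Replies may be discontinuous, so a small value of $r$ does not make the next moves small. We also need to measure how far the current profile is from profiles that justify its actions.

**Definition 4.1.** *With $\operatorname{dist}(x,\emptyset)=+\infty$, put*
$$\sigma^+(x)=\Delta\wedge\max_i\operatorname{dist}\big(x,\{z\in X:R_i(z)\ge x^i\}\big).$$
*Define $\sigma^-(x)$ in the same way with $R_i(z)\le x^i$. The* lag *of $x$ is $\sigma(x)=\sigma^+(x)\vee\sigma^-(x)$.*

Strictness enters the proofs only through the next lemma.

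**Lemma 4.2.** *Assume $m>0$.*

*(i) If $y$ is obtained from $x$ by maps $U_i$ and $\|y-x\|>\kappa\sigma^+(x)$, then $y$ is rising.*

*(ii) If $y$ is obtained from $x$ by maps $D_i$ and $\|y-x\|>\kappa\sigma^-(x)$, then $y$ is falling.*

*Proof.* (i) Fix $i$. If $y^i>x^i$, the last increase of this coordinate took place at a profile $z\le y$. Thus $y^i=R_i(z)\le R_i(y)$.

Suppose now that $y^i=x^i$. The hypothesis forces $\sigma^+(x)<\Delta$. So there is $z$ with $R_i(z)\ge x^i$ and $\kappa\|z-x\|\le\|y-x\|$. Since $y-x$ is nonnegative and vanishes in coordinate $i$,
$$m\|(y^{-i}-z^{-i})_+\|\ge m\big(\|y-x\|-\|z-x\|\big)\ge L\|z-x\|\ge L\|(z-y)_+\|.$$
Lemma 3.1 gives $R_i(y)\ge R_i(z)\ge y^i$.

(ii) Reverse the order, and exchange the roles of $y$ and $z$ in Lemma 3.1. ∎

The following proposition bounds the total gain that runs of $n$ upward moves would produce along the play. Waiting for such runs to occur would give a bound of order $2^n$.

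**Proposition 4.1.** *Let $\phi\in\mathcal M$ satisfy $\sup\phi-\inf\phi\le\Delta$. Let $n\ge8$ and $c_0=2(1+e^7)$.*

*(i) If $D\phi=\phi$, then $\sum_{k\ge0}P^k(U^n\phi-\phi)\le c_0n^3\Delta$.*

*(ii) If $U\phi=\phi$, then $\sum_{k\ge0}P^k(\phi-D^n\phi)\le c_0n^3\Delta$.*

*Proof.* Reversing the order exchanges $U$ and $D$, so it suffices to prove (i). Every product $W$ of $h$ factors $U$ or $D$ satisfies
$$\phi=D^h\phi\le W\phi\le U^h\phi.\tag{4.1}$$

Take $M=n^3$ and $j_0=M/2+n^2$. For $j\le j_0$ we have $j+n\le M$, and iterating (3.2) gives
$$Q_jU^n\phi\le Q_{j+n}\phi.$$
Put $u=2(n+1)/n^2$, so that $u\le9/(4n)<1/3$. For these $j$,
$$\frac{\mu_j}{\mu_{j+n}}=\prod_{l=1}^n\frac{j+l}{M-j-l+1}\le\Big(\frac{1+u}{1-u}\Big)^n\le(1+3u)^n\le e^7 .$$
Hoeffding's inequality [12] states that $\sum_{j>M/2+t}\mu_j\le e^{-2t^2/M}$. So the remaining indices have total weight at most $e^{-2n}$. Using (4.1), we obtain
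$$\begin{aligned}P^M(U^n\phi-\phi)&\le\sum_j\mu_j(Q_jU^n\phi-\phi)\\&\le e^7(P^M\phi-\phi)+e^{-2n}(U^{M+n}\phi-\phi).\end{aligned}\tag{4.2}$$

Fix $x\in X$ and a horizon $H$. Set
$$S_n=\sum_{k<H}P^k(U^n\phi-\phi)(x),\qquad S=\sup_{n\ge8}\frac{S_n}{n^3}.$$
Each term of $S_n$ lies in $[0,\Delta]$, so $S$ is finite. Moreover
$$\sum_{k<H}P^k(P^M\phi-\phi)=\sum_{k<M}(P^{H+k}\phi-P^k\phi)\le M\Delta .$$
Bound the first $M$ terms of $S_n$ by $\Delta$ and the others by (4.2). This yields
$$S_n\le(1+e^7)n^3\Delta+e^{-2n}S_{n^3+n}.$$
Now $S_{n^3+n}\le8n^9S$, and $8n^6e^{-2n}\le1/2$ for $n\ge8$. Therefore $S\le(1+e^7)\Delta+S/2$, that is, $S\le c_0\Delta$. Let $H\to+\infty$. ∎

### 4.2 Convergence with finite length.

We can now prove the main theorem.

**Theorem 4.1.** *Assume $(\mathcal A)$ with $m>0$, and let the order be uniform. There is an absolute constant $c$ such that, for every $x_0\in X$,*
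$$\mathbb E\sum_{k\ge0}\|x_{k+1}-x_k\|\le c\,(\kappa N\ln N)^5\Delta .\tag{4.3}$$
*Almost surely, $(x_k)$ converges to an inertial Nash equilibrium.*

*Proof.* We work with the slowed play. Put $d_k=\|y_{k+1}-y_k\|$ and, for a finite horizon $H$,
$$\Lambda_H=\sum_{k<H}\mathbb Ed_k=\frac1{2N}\sum_{k<H}P^kr(x_0).$$

*Step 1: the length controls the lags.* Suppose that player $i$ was last called before $k$ at period $j$. Then $y_k^i=R_i(y_j)$ and $\|y_j-y_k\|\le d_j+\dots+d_{k-1}$.

Let $A_{j,k}$ be the event that some player is not called during the periods $j,\dots,k-1$. The preceding observation gives
$$\sigma(y_k)\le\Delta\mathbf 1_{A_{0,k}}+\sum_{j<k}d_j\mathbf 1_{A_{j+1,k}}.$$
The event $A_{j+1,k}$ is independent of $d_j$. Also $\sum_{k\ge j}\mathbb P(A_{j,k})$ is the expected number of periods needed to call every player, namely
$$\nu=2N\sum_{l=1}^N\frac1l\le5N\ln N.$$
Consequently
$$\sum_{k<H}P^k\sigma(x_0)\le\nu(\Delta+\Lambda_H).\tag{4.4}$$

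*Step 2: lags and traps control one-sided runs.* Let $\phi=s\circ a$ and $\psi=s\circ b$. Both belong to $\mathcal M$ and have oscillation at most $\Delta$.

Since $D_ix\le x$, we have $a(D_ix)\le a(x)$. Since $D_ix\in\{x,T_ix\}$, Proposition 3.1 gives the reverse inequality. Thus $D\phi=\phi$, and similarly $U\psi=\psi$.

Let $y$ be obtained from $x$ by maps $U_i$. We claim that
$$s(y)-s(x)\le\kappa\sigma(x)+\phi(y)-\phi(x).$$
This is clear if $\|y-x\|\le\kappa\sigma(x)$, because $\phi(y)\ge\phi(x)$. Otherwise $y$ is rising by Lemma 4.2, so $\phi(y)=s(y)$, while $\phi(x)\le s(x)$.

Average the claim over all runs of $n$ maps, and add its downward counterpart:
$$U^ns-D^ns\le2\kappa\sigma+(U^n\phi-\phi)+(\psi-D^n\psi).\tag{4.5}$$

*Step 3: absorption.* Let $n\ge8$. Bound the first $n-1$ terms of $\Lambda_H$ by $\Delta$ and the others by Lemma 3.3. Then (4.4), (4.5) and Proposition 4.1 give
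$$\begin{aligned}\Lambda_H&\le n\Delta+\frac1{\sqrt n}\sum_{k<H}P^k(U^ns-D^ns)(x_0)\\&\le n\Delta+\frac{2\kappa\nu}{\sqrt n}(\Delta+\Lambda_H)+2c_0n^{5/2}\Delta .\end{aligned}$$
Choose $n=\lceil(4\kappa\nu)^2\rceil$. The coefficient of $\Lambda_H$ on the right is then at most $1/2$, so
$$\Lambda_H\le(1+2n+4c_0n^{5/2})\Delta.$$
Letting $H\to+\infty$ proves (4.3). Almost surely the play has finite length and the order is fair, so Lemma 4.1 applies. ∎

Independence and uniformity are needed only for the polynomial constant.

**Theorem 4.2.** *Assume $(\mathcal A)$ with $m>0$. Suppose that, for some $\pi>0$,*
$$\mathbb P(i_k=i\mid i_0,\dots,i_{k-1})\ge\pi\qquad\text{for all }i\text{ and }k.$$
*Then $\mathbb E\Lambda\le C\Delta$ for every $x_0$, where $C$ depends only on $N$, $\kappa$ and $\pi$. Almost surely, $(x_k)$ converges to an inertial Nash equilibrium.*

*Proof.* Put $J=\lceil16\kappa^2\rceil$ and $n_0=N(J+1)$. Choose an integer $q$ with $(1-\pi^{n_0})^q\le1/(20\kappa)$, and let $n=qn_0$.

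Call $x$ *exposed* if some play of at most $n$ moves leads from $x$ to an ordered profile. Let $x$ be unexposed and write $\sigma=\sigma(x)$. We establish two facts.

*(a) During its first $n$ moves, every play from $x$ stays within $2\kappa\sigma$ of $x$ and has lag at most $5\kappa\sigma$.*

Replacing each $T_i$ by $U_i$ bounds the play from above. Replacing each $T_i$ by $D_i$ bounds it from below. Both bounds are reachable in at most $n$ moves, so neither is ordered. By Lemma 4.2 each lies within $\kappa\sigma$ of $x$, which gives the distance estimate.

A player who has been called plays the reply to a profile within $4\kappa\sigma$ of the current one. For the other players, the distances in Definition 4.1 have increased by at most $2\kappa\sigma$. This gives the lag estimate. It also follows that $\sigma>0$, since otherwise $x$ would be a fixed point of $R$, hence ordered.

*(b) From any profile reached from $x$ in at most $n-n_0$ moves, some play of at most $n_0$ moves leads to a lag at most $\sigma/2$.*

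Apply the sweep $U_N\circ\dots\circ U_1$ repeatedly. By (a), the first $J$ sweeps have total length at most $4\kappa\sigma$. So one of them has length at most $\eta=4\kappa\sigma/J$. Stop at its endpoint $u$. During that sweep each $U_i$ was applied at a profile $z$ with $R_i(z)\le u^i$. Hence $\sigma^-(u)\le\eta$.

Let $v=D_N\circ\dots\circ D_1(u)$. It is not ordered, so Lemma 4.2 gives $\|u-v\|\le\kappa\eta$. The argument just used gives $\sigma^+(v)\le\kappa\eta$.

If $v^i<u^i$, then $v^i$ is the reply to a profile between $v$ and $u$. If $v^i=u^i$, the profile $z$ above lies within $\eta+\kappa\eta$ of $v$. Thus $\sigma^-(v)\le2\kappa\eta\le\sigma/2$. This proves (b).

Now divide the play into stages. A stage that starts at an exposed profile lasts $n$ periods. Any other stage ends as soon as the lag has been halved, or after $n$ periods if this has not happened. We stop when a stage would start at an ordered profile. By Proposition 3.1 the remaining length is then at most $\Delta$.

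Let $\sigma_j$ be the lag at the start of stage $j$, and let $\xi_j$ be the indicator that this profile is exposed. Set both to zero after stopping. An exposed stage ends at an ordered profile with conditional probability at least $\pi^n$. Therefore
$$\sum_j\mathbb E\xi_j\le\pi^{-n}.$$

By (b), an unexposed stage fails to halve the lag with conditional probability at most $(1-\pi^{n_0})^q\le1/(20\kappa)$. By (a), its final lag has conditional mean at most $3\sigma_j/4$. Hence
$$\mathbb E\sigma_{j+1}\le\tfrac34\mathbb E\sigma_j+\Delta\,\mathbb E\xi_j,\qquad\text{so}\qquad\sum_j\mathbb E\sigma_j\le4\Delta(1+\pi^{-n}).$$
Stage $j$ has length at most $4\kappa n\sigma_j+n\Delta\xi_j$. Summing gives $\mathbb E\Lambda\le C\Delta$. The order is almost surely fair, and Lemma 4.1 concludes. ∎

### 4.3 Speed of convergence.

We now allow $m=0$. Fix $x_0$, and let $(x_k^\theta)$ be the play with subsidy $\theta$, using the same order for all $\theta$. By Lemma 3.1, $x_k^\theta$ is nondecreasing in $\theta$. So is
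$$g(\theta)=s\big(\liminf_kx_k^\theta\big),$$
where the lower limit is coordinatewise. The oscillation of $g$ is at most $\Delta$. Put
$$G(\theta)=\sup_{h>0}\frac{g(\theta+h)-g(\theta-h)}{2h}.$$
The following error bound plays the role of the KL inequality.

**Lemma 4.3.** *If the order is fair and $G(\theta)<+\infty$, then for all $k$,*
$$w^\theta(x_k^\theta)\le\big(1+2LG(\theta)\big)\,r^\theta(x_k^\theta).$$

*Proof.* Write $x=x_k^\theta$, $y=R^\theta(x)$ and $\rho=\|y-x\|$. Let $h>L\rho$, and set $\theta'=\theta+L\rho$ and $\theta''=\theta+h$.

Put $z=x\wedge y$. Lemma 3.1 gives $R^{\theta'}(z)\ge y\ge z$. So $z$ is rising for $\theta''$. Since $x_k^{\theta''}\ge x\ge z$, Proposition 3.1 shows that
$$u:=\liminf_jx_j^{\theta''}\ge z.$$
For large $j$ we have $L\|(u-x_j^{\theta''})_+\|\le\theta''-\theta'$, and hence $R^{\theta''}(x_j^{\theta''})\ge R^{\theta'}(u)$. By fairness,
$$u\ge R^{\theta'}(u)\ge R^{\theta'}(z)\ge y .$$

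It follows that $\|x\vee u-u\|\le\|(x-y)_+\|\le\rho$. Lemma 3.1 then gives $R^\theta(x\vee u)\le R^{\theta'}(u)\le u$. Thus $x\vee u$ is falling for $\theta$, and
$$s(b^\theta(x))\le s(x\vee u)\le g(\theta+h)+\|(x-y)_+\|.$$
The symmetric argument, with $v=\limsup_jx_j^{\theta-h}$, gives
$$s(a^\theta(x))\ge s(v)-\|(y-x)_+\|\ge g(\theta-h)-\|(y-x)_+\|.$$
Subtracting, we get $w^\theta(x)\le\rho+2hG(\theta)$. Let $h\downarrow L\rho$. ∎

**Theorem 4.3.** *Assume $(\mathcal A)$ with $m\ge0$. Let the order be uniform and fix $x_0$. For each integer $K\ge2$ there are events $\Omega_K^\theta$ with*
$$\int_{\mathbb R}\big(1-\mathbb P(\Omega_K^\theta)\big)\,d\theta\le\frac{12L\Delta}K\tag{4.6}$$
*and with the following properties. Almost surely on $\Omega_K^\theta$, the play converges to an inertial Nash equilibrium $x_*^\theta$ of the subsidized game. Moreover:*

*(i) $\mathbb E[\Lambda^\theta;\Omega_K^\theta]\le16NK\Delta$;*

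*(ii) $\mathbb E\big[\|x_k^\theta-x_*^\theta\|;\Omega_K^\theta\big]\le2^{-\lfloor k/(16N^2K^2)\rfloor}\Delta$ for all $k$.*

*In particular, for almost every $\theta$, the play almost surely has finite length and satisfies $\|x_k^\theta-x_*^\theta\|=O(\varsigma^k)$ for some random $\varsigma<1$.*

*Proof.* Let $\Omega_K^\theta$ be the event that the order is fair and $1+2LG(\theta)\le K$. Each $x_k^\theta$ depends on finitely many movers and is monotone in $\theta$. The supremum defining $G$ may be restricted to rational $h$. So $G$ is jointly measurable in $\theta$ and the order.

Fix the order and $t>0$. A compact subset of $\{G>t\}$ is covered by finitely many open intervals across which $g$ increases by more than $t$ times their length. There is a disjoint subfamily whose threefold enlargements still cover it. Hence $\{G>t\}$ has measure at most $3\Delta/t$. Take $t=(K-1)/(2L)\ge K/(4L)$ and apply Fubini's theorem to get (4.6).

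Now fix $\theta$, drop it from the notation, and pass to the slowed play. Let $\tau$ be the first $k$ with $w(y_k)>Kr(y_k)$. By Lemma 4.3, $\tau=+\infty$ on $\Omega_K$.

Runs of moves stay in the trap, so $U^hs-D^hs\le w$. Lemma 3.3 gives
$$P^{h-1}r\le2Nw/\sqrt h\qquad(h\ge1).\tag{4.7}$$
Let $n=16N^2K^2$ and $W_j=\mathbb E[w(y_{jn});\tau>jn]$. By the Markov property and (4.7),
$$W_{j+1}\le K\,\mathbb E\big[r(y_{(j+1)n});\tau>jn\big]\le W_j/2 .$$
Thus $W_j\le2^{-j}\Delta$.

By (3.1) and (4.7), the expected length between periods $jn$ and $(j+1)n$, on $\{\tau>jn\}$, is at most
$$W_j\sum_{h=1}^nh^{-1/2}\le8NKW_j.$$
Summing proves (i). Convergence follows, and Lemma 4.1 identifies the limit.

The limit lies in every trap along the play, and $B_k\le k$. So $\|x_k-x_*\|\le w(x_k)\le w(y_k)$. As $w(y_k)$ is nonincreasing, (ii) follows.

Finally, (ii) shows that $\sum_k2^{k/(2n)}\|x_k-x_*\|$ is almost surely finite on $\Omega_K$. By (4.6), $\bigcup_K\Omega_K^\theta$ has probability one for almost every $\theta$. ∎

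## 5 Application: learning to play Nash in supermodular games.

Suppose that every player moves at speed at least $\omega>0$. The total time $\mathcal T$ spent changing actions is then at most $\Lambda/\omega$.

**First consequence: convergence in finite time.** For $m>0$ and the uniform order,
$$\mathbb E\mathcal T\le c(\kappa N\ln N)^5\Delta/\omega.$$
The corresponding estimate in [7] involves the desingularizing function of the potential near the limit. The present one is global and does not depend on the individual terms $f_i$.

**Second consequence: alternation with occasional passes.** Offer the move to the players cyclically, and let each pass independently with probability $\epsilon\in(0,1)$. If $m>0$, Theorem 4.2 applies to the sequence of players who accept, with $\pi=(1-\epsilon)\epsilon^{N-1}$. Any positive probability of passing thus gives convergence in finite expected time.

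**Third consequence: speed.** For the uniform order, $\sum_k\mathbb Er(x_k)=N\,\mathbb E\Lambda$. If $m>0$, the expected number of periods at which the profile is more than $\varepsilon$ away from its replies is therefore at most
$$cN(\kappa N\ln N)^5\Delta/\varepsilon.$$

For the distance to the limit, allow $m\ge0$ and draw $\theta$ uniformly in $[-\delta,\delta]$, independently of the order. Let $\eta\in(0,1)$ and $\varepsilon\in(0,\Delta)$, and take an integer $K\ge\max\{2,12L\Delta/(\delta\eta)\}$. By Theorem 4.3 and Markov's inequality, with probability at least $1-\eta$ the play converges and is within $\varepsilon$ of its limit at period
$$k=16N^2K^2\big\lceil\log_2\big(2\Delta/(\varepsilon\eta)\big)\big\rceil .$$

**Fourth consequence: constraints.** The compact sets $X_i$ enter these bounds only through $\Delta$. Capacities, indivisibilities and forbidden ranges are all allowed. Constraints that link several coordinates are not covered.

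## 6 When the limit is a Nash equilibrium.

The following standard observation applies to all the limits obtained above.

**Proposition 6.1.** *Let $x$ be an inertial Nash equilibrium. Suppose that each player $i$ satisfies one of the following conditions:*

*(i) $\lambda_i=+\infty$;*

*(ii) $X_i$ is an interval, $F_i(\cdot,x^{-i})$ is convex, and $C_i(u,p)\le\beta|p-u|$ for some $\beta$.*

*Then $x$ is a Nash equilibrium of the game $(F_1,\dots,F_N)$.*

*Proof.* Case (i) is the definition. In case (ii), let $p\in X_i$ and compare $x^i$ with $x^i+t(p-x^i)$, where $0<t\le1$. Convexity gives
$$F_i(x)\le F_i(p,x^{-i})+\frac{t\beta^2|p-x^i|^2}{2\lambda_i}.$$
Let $t\downarrow0$. ∎

In particular, under $(\mathcal A)$ with $m>0$, Cournot best replies in uniform order converge almost surely to a Nash equilibrium with finite length, even when the losses are nonconvex.

## 7 Examples: the role of the hypotheses.

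In all the examples, costs to change are Euclidean distances.

**Example 7.1 (strictness cannot be replaced by tameness).** Let $X=[-1,0]\times[0,3/2]\times[0,1]$, $\lambda_1=\lambda_2=1$, $\lambda_3=+\infty$, and
$$F_1=\tfrac12(x^1)^2,\qquad F_2=\tfrac12(x^2)^2,\qquad F_3=-x^3(x^1+x^2).$$
Hypothesis $(\mathcal A)$ holds with $m=0$ and $L=1$. Players 1 and 2 halve their actions when called.

Start at $(-1,3/2,0)$. After $n_1$ and $n_2$ calls of these two players, the reply of player 3 is $1$ if $n_1\ge n_2$, and $0$ otherwise. For the uniform order, $n_1-n_2$ is a recurrent random walk. Almost surely, player 3 is called infinitely often while it equals $0$, and infinitely often while it equals $-1$. So the play diverges. This also shows that the exceptional set in Theorem 4.3 can be nonempty.

**Example 7.2 (fixed alternation can cycle).** Let $X=[0,1]^3$ and $\lambda_i=1$. With indices modulo 3, let
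$$F_i=-x^i(10x^{i+1}+x^{i+2}-5).$$
Hypothesis $(\mathcal A)$ holds with $m=1$ and $L=10$. On $\{0,1\}^3$ each player copies the next one, for every subsidy $|\theta|\le3$. The order $1,2,3,1,2,3,\dots$ produces the cycle
$$010\to110\to100\to101\to001\to011\to010 .$$
Every mover strictly lowers his loss, so the game has no ordinal potential.

**Example 7.3 (the constant must grow at least linearly in $\kappa$).** Let $N=6$, $\lambda_i=1$ and $X_i=\{0,1/M,\dots,1\}$, where $M\ge2$. Put $\gamma(0)=-1/M$, $\gamma(1)=1/M$, and $\gamma=0$ at the other points of the grid. With indices modulo 6, let
$$F_i=-x^i\Big(\gamma(x^{i-1})+m\sum_{j\ne i}x^j\Big),\qquad m=\frac1{20M}.$$
Hypothesis $(\mathcal A)$ holds with $L=2$, so $\kappa=1+40M$ and $\Delta=6$. The term $m\sum_{j\ne i}x^j$ is at most $1/(4M)$. Hence $R_i(x)$ is the grid point nearest to $x^i+\gamma(x^{i-1})$.

Start at $(1,1,1,0,0,0)$, and let $n_+$ and $n_-$ count the upward and downward moves. By induction, as long as $|n_+-n_-|<M$, exactly two players want to move. Player $4+\lfloor n_+/M\rfloor$ moves up and player $1+\lfloor n_-/M\rfloor$ moves down. On the ring they are separated by a nonempty block of ones and a nonempty block of zeros.

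For the uniform order, $n_+-n_-$, observed at the actual moves, is therefore a simple random walk until it reaches $\pm M$. This takes $M^2$ moves on average, each of size $1/M$. So $\mathbb E\Lambda\ge M=(\kappa-1)/40$.

**Example 7.4 (joint revision of two activities can cycle).** Two players choose $x,y\in[0,1]^2$, with weights $\lambda_i=1$ and losses
$$F_1(x,y)=-x^1(10y^1+y^2-5)-x^2(10y^2+y^1-5)-x^1x^2,$$
$$F_2(x,y)=F_1\big(y,(x^2,x^1)\big).$$
All four activities are strict complements. Suppose that a player revises both of his coordinates at once. On $\{(1,0),(0,1)\}$, player 1 copies $y$, while player 2 plays $x$ with its coordinates exchanged. From $x=y=(1,0)$, the play diverges under every fair order.

## 8 Conclusion.

For scalar actions, strict complementarities and a random order of moves can replace both the potential and the Kurdyka-Łojasiewicz inequality. From every profile, proximal play converges with finite expected length, and the bound is polynomial for the uniform order. For that order, almost every subsidy gives finite length and a linear rate, even without strictness.

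The best exponent of $\kappa$ in (4.3) lies between 1 and 5, and we have not determined it. We have also not treated weights $\lambda_i$ that vary with time, or resource constraints that link several activities.

## References

[1] L. Arditti, G. Como, F. Fagnani and M. Vanelli. 2021. *Robust coordination of linear threshold dynamics on directed weighted networks.* arXiv:2109.12685.

[2] H. Attouch, J. Bolte, P. Redont and A. Soubeyran. 2010. *Proximal alternating minimization and projection methods for nonconvex problems: an approach based on the Kurdyka-Łojasiewicz inequality.* Math. Oper. Res. **35**(2) 438–457.

[3] H. Attouch, P. Redont and A. Soubeyran. 2007. *A new class of alternating proximal minimization algorithms with costs-to-move.* SIAM J. Optim. **18**(3) 1061–1081.

[4] M. Benaïm and M. Faure. 2012. *Stochastic approximation, cooperative dynamics and supermodular games.* Ann. Appl. Probab. **22**(5) 2133–2164.

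[5] G. C. Bento, B. S. Mordukhovich, T. S. Mota and A. Soubeyran. 2026. *Convergence rates for the alternating minimization algorithm in structured nonsmooth and nonconvex optimization.* arXiv:2601.22850.

[6] R. Cominetti, J. A. Soto and J. Vaisman. 2014. *On the rate of convergence of Krasnosel'skii-Mann iterations and their connection with sums of Bernoullis.* Israel J. Math. **199** 757–772.

[7] J. X. da Cruz Neto, P. R. Oliveira, P. A. Soares Jr and A. Soubeyran. 2012. *Learning how to play Nash, potential games and alternating minimization method for structured nonconvex problems on Riemannian manifolds.* Preprint of January 31, 2012.

[8] F. Echenique. 2002. *Comparative statics by adaptive dynamics and the correspondence principle.* Econometrica **70**(2) 833–844.

[9] P. Erdős. 1945. *On a lemma of Littlewood and Offord.* Bull. Amer. Math. Soc. **51** 898–902.

[10] J. W. Friedman and C. Mezzetti. 2001. *Learning in games by random sampling.* J. Econom. Theory **98** 55–84.

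[11] M. W. Hirsch. 1985. *Systems of differential equations that are competitive or cooperative II: convergence almost everywhere.* SIAM J. Math. Anal. **16**(3) 423–439.

[12] W. Hoeffding. 1963. *Probability inequalities for sums of bounded random variables.* J. Amer. Statist. Assoc. **58** 13–30.

[13] N. S. Kukushkin, S. Takahashi and T. Yamamori. 2005. *Improvement dynamics in games with strategic complementarities.* Internat. J. Game Theory **33** 229–238.

[14] T. Melliti, D. Regnault, A. Richard and S. Sené. 2016. *Asynchronous simulation of Boolean networks by monotone Boolean networks.* arXiv:1606.05172.

[15] P. Milgrom and J. Roberts. 1990. *Rationalizability, learning, and equilibrium in games with strategic complementarities.* Econometrica **58**(6) 1255–1277.

[16] E. Mossel. 2026. *Consensus times for monotone aggregation dynamics.* arXiv:2609.04468.

[17] Y. Peres and P. Winkler. 2013. *Can extra updates delay mixing?* Comm. Math. Phys. **323** 1007–1016.

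[18] P. Poláčik and I. Tereščák. 1992. *Convergence to cycles as a typical asymptotic behavior in smooth strongly monotone discrete-time dynamical systems.* Arch. Rational Mech. Anal. **116** 339–360.

[19] M. Struwe. 1988. *The existence of surfaces of constant mean curvature with free boundaries.* Acta Math. **160** 19–64.

[20] A. Tarski. 1955. *A lattice-theoretical fixpoint theorem and its applications.* Pacific J. Math. **5** 285–309.

[21] D. M. Topkis. 1979. *Equilibrium points in nonzero-sum n-person submodular games.* SIAM J. Control Optim. **17**(6) 773–787.

[22] X. Vives. 1990. *Nash equilibrium with strategic complementarities.* J. Math. Econom. **19** 305–321.
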